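# The number of cutting surfaces needed for stationarity in weakly convex semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how many constraints must be generated to compute an $\varepsilon$-stationary point of a semi-infinite program with index set $[0,1]^m$ and arbitrarily many variables. The data are Lipschitz in the variables and weakly convex, and a uniform constraint qualification holds. Each generated constraint becomes known as a whole, and all other computations are free. For $m\le2$, no deterministic or randomized method improves by more than a constant factor on the $\varepsilon^{-m}$ constraints of a uniform grid, and the basic penalty algorithm of Bigi and Tomassini is optimal. For $m\ge3$, the optimal number is $\varepsilon^{-4m/(m+2)}$ up to a logarithmic factor, and that algorithm is not optimal. More generally, if the slopes of the constraints are $\beta$-Hölder in the index, the optimal exponent is $\min\{m,\,4m(m+\beta)/((m+2)(m+2\beta))\}$.

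## 1 Introduction

In a semi-infinite program, finitely many variables have to satisfy a continuum of inequalities (see, e.g. [10]). We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in Y,\qquad x\in X,\tag{SIP}$$

where $X\subseteq\mathbb R^n$ is compact and convex, $Y=[0,1]^m$, and $f$ and $g$ may be nonsmooth and nonconvex.

Discretization methods replace $Y$ with a finite subset. This is either a grid [17] or, in cutting surface methods, a set of most violated indices [2]. Rates for the latter are known under convexity [7,14] or near a nondegenerate solution [16]. Bigi and Tomassini [1] combined cutting surfaces with exact penalization in the nonsmooth nonconvex case. They take stationarity as a more tractable target than global optimality, and they argue that working with the value function is suited to index sets of high dimension. Their convergence results are asymptotic.

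Complexity results for stationarity concern local oracles. Subgradient methods need $O(\varepsilon^{-4})$ steps on weakly convex functions [5], and this order is optimal among deterministic first-order methods [9]. A method with $O(\varepsilon^{-4})$ outer iterations is available for semi-infinite problems that are concave in the index and satisfy an error bound [11]. Tight bounds are also known for smooth, Lipschitz and nonconvex-concave problems [3,8,15]. These lower bounds do not apply to cutting surface methods, which obtain the entire function $g(\cdot,y)$ whenever they generate an index $y$.

In this work we count the generated constraints. Let $\beta\in[0,1]$ be the Hölder exponent of the slopes of $g(\cdot,y)$ with respect to $y$, where $\beta=0$ imposes no condition. Under weak convexity and a uniform constraint qualification, the optimal exponent of $1/\varepsilon$ among bounds independent of $n$ is

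$$\alpha=\begin{cases}m&\text{if }m+2\beta\le2,\\[2pt]\dfrac{4m(m+\beta)}{(m+2)(m+2\beta)}&\text{if }m+2\beta>2.\end{cases}\tag{1}$$

Both a uniform grid and the basic penalty algorithm of [1] achieve the exponent $m$, and $m$ is exact for that algorithm. Hence, its order can be improved if and only if $m+2\beta>2$.

| $m$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| basic penalty algorithm | 1 | 2 | 3 | 4 | $\infty$ |
| optimal, $\beta=0$ | 1 | 2 | 12/5 | 8/3 | 4 |
| optimal, $\beta=1$ | 8/9 | 3/2 | 48/25 | 20/9 | 4 |

The optimal method solves a coarse grid problem globally and then descends, a balance that Vavasis [18] used with a grid on the variables. Its inner loop penalizes the generated constraints at all scales of $Y$ simultaneously. The analysis combines a potential argument, in the spirit of analytic center methods [13], with the idea of chaining [6].

The lower bound is stated in an oracle model in the sense of [12]. Since a constraint is revealed as a whole, it cannot hide a chain of unknown directions as in [3]. We use instead a maximum of independent blocks, in which each constraint carries very little information. One ingredient of a block is the classical problem of guessing signs from a maximum of coordinates [12].

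Section 2 collects the tools. Section 3 defines the problem class and states the main theorem. Section 4 analyzes the basic penalty algorithm and the new method, and Section 5 proves the lower bound.

## 2 Mathematical toolbox

A function $h$ is *$L$-weakly convex* if $h+\frac L2\|\cdot\|^2$ is convex. If this holds on $\mathbb R^n$, then $h$ is Clarke regular, the rules of convex subdifferential calculus apply, and

$$h(z)\ge h(x)+\xi^\top(z-x)-\tfrac L2\|z-x\|^2\qquad\forall\xi\in\partial h(x).$$

A minimizer $x$ of $h$ over $X$ satisfies $0\in\partial h(x)+\mathcal N_X(x)$, where $\mathcal N_X$ is the normal cone (see [4]). We write $h'(x;d)$ for the directional derivative and $t^+=\max\{t,0\}$.

Let $Y^M=\{0,1/M,\dots,1\}^m$. If $h$ is continuous and $L$-weakly convex on $Y$, then

$$\max_Yh\le\max_{Y^M}h+\frac{Lm}{8M^2}.\tag{2}$$

Indeed, any $y$ is the mean of a random vertex $v$ of its grid cube with $\mathbb E\|v-y\|^2\le m/(4M^2)$, and Jensen's inequality applies to $h+\frac L2\|\cdot-y\|^2$. Estimates of this type go back to [17].

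A cube of side $s$ carries smooth functions with values in $[0,1]$, support in its interior, and first and second derivatives of order $1/s$ and $1/s^2$. We use two of them. A *peak* equals one only at the center, while a *plateau* equals one on the concentric cube of side $s/2$.

## 3 Approximate stationary points

This section makes the setting of [1] quantitative and gives two criteria for approximate stationarity. As in [1], consider the value functions

$$\varphi(x):=\max_{y\in Y}g(x,y),\qquad\varphi_U(x):=\max_{y\in U}g(x,y).$$

Given $m\ge1$, $\beta\in[0,1]$ and $L\ge2$, the class $\mathcal P$ consists of the problems, with any $n$, that have the following properties.

- **(A1)** $X$ is nonempty, compact and convex, and $Y=[0,1]^m$.
- **(A2)** $f$ is $L$-Lipschitz and $L$-weakly convex on $\mathbb R^n$.
- **(A3)** $g$ is continuous. Each $g(\cdot,y)$ is $L$-weakly convex on $\mathbb R^n$ and $L$-Lipschitz on $X$. For $x\in X$, the function $g(x,\cdot)$ is $L$-weakly convex on $Y$.
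- **(A4)** For $y\ne y'$, the function $g(\cdot,y)-g(\cdot,y')$ is Lipschitz on $X$ with constant $2L\|y-y'\|_\infty^\beta$.
- **(A5)** $\operatorname{dist}(0,\partial\varphi(x)+\mathcal N_X(x))\ge1/L$ whenever $x\in X$ and $\varphi(x)\ge-1/L$.

For $\beta=0$, (A4) follows from (A3). Assumption (A5) is a uniform version of the constraint qualification eNNAMCQ used in the exact penalty result [1, Theorem 13]. Throughout, constants in $O(\cdot)$ depend only on $m,\beta,L$.

### 3.1 The cost of stationarity

We adapt the usual notion of approximate stationarity for weakly convex functions [5].

**Definition 1.** A point $x\in X$ is *$\varepsilon$-stationary* if there are a feasible point $p$ and $\lambda\ge0$ such that

$$\|x-p\|\le\varepsilon,\qquad\lambda\varphi(p)=0,\qquad\operatorname{dist}\big(0,\partial f(p)+\lambda\partial\varphi(p)+\mathcal N_X(p)\big)\le\varepsilon.$$

A *method* knows $X$, $f$ and the parameters, and it learns about $g$ through two kinds of queries.

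- An *index query* at $y\in Y$ returns the whole function $g(\cdot,y)$.
- A *separation query* at $x\in X$ returns some $y\in\arg\max_Yg(x,\cdot)$ and the whole function $g(\cdot,y)$.

Only queries are counted, so discretized problems may even be solved globally at no cost. Our upper bounds hold for any choice of maximizers. The lower bound holds when ties are broken by any fixed order on $Y$, for instance the lexicographic one.

**Theorem 1.** *Let $\alpha$ be given by (1). There are $c,C,\varepsilon_0>0$, depending only on $m,\beta,L$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *A deterministic method finds an $\varepsilon$-stationary point of every problem in $\mathcal P$ with at most $C\varepsilon^{-\alpha}$ queries.*
2. *Suppose that a possibly randomized method makes at most $Q$ queries, and finds an $\varepsilon$-stationary point with probability at least $1/2$ on every problem in $\mathcal P$ with $n\le C\varepsilon^{-\alpha}$. Then*

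$$Q\ge c\,\varepsilon^{-m}\ \text{ if }m+2\beta\le2,\qquad Q\ge\frac{c\,\varepsilon^{-\alpha}}{(\log1/\varepsilon)^{m/(m+2)}}\ \text{ otherwise.}$$

### 3.2 Stationarity under penalization

Let $\varepsilon\le1/2$ and fix

$$\rho=8L^2,\qquad\mu=L(1+\rho),\qquad r=\frac{\varepsilon}{16\mu},\qquad\delta=\mu r^2.$$

The penalty function $P:=f+\rho\varphi^+$ is $\mu$-weakly convex. If it cannot be decreased much near a point, that point is approximately stationary.

**Lemma 2.** *Let $x\in X$. If $P(z)\ge P(x)-4\delta$ for all $z\in X$ with $\|z-x\|\le r$, then $x$ is $\varepsilon$-stationary.*

*Proof.* Let $p$ minimize $P+\mu\|\cdot-x\|^2$ over $X$, and set $D=\|p-x\|$. If $D>r$, take $z=x+(r/D)(p-x)$. The convexity of $P+\frac\mu2\|\cdot-x\|^2$ and the inequality $P(p)+\mu D^2\le P(x)$ give $P(z)\le P(x)-\mu rD/2$. Hence $D\le8r\le\varepsilon$ in every case.

The optimality condition reads

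$$2\mu(x-p)\in\partial f(p)+\rho\,\partial\varphi^+(p)+\mathcal N_X(p),$$

and its left side has norm at most $\varepsilon$. If $\varphi(p)>0$, dividing by $\rho$ contradicts (A5), because $(L+1)/\rho<1/L$. Thus $p$ is feasible. Every element of $\rho\,\partial\varphi^+(p)$ then belongs to $\lambda\partial\varphi(p)$ for some $\lambda\ge0$ with $\lambda\varphi(p)=0$. ∎

Our examples are minimax problems in epigraph form. Given a compact convex set $W$ and a function $G$ with $0\le G\le E-1$ on $W\times Y$, set

$$x=(w,\eta),\quad X=W\times[-E,E],\quad f=\eta,\quad g=G(w,y)-\eta,\quad\Phi:=\max_{y\in Y}G(\cdot,y).\tag{3}$$

**Lemma 3.** *Suppose that (3) satisfies (A3). Then it satisfies (A5). If $(w,\eta)$ is $\varepsilon$-stationary, some $w'\in W$ with $\|w'-w\|\le\varepsilon$ satisfies $\Phi'(w';d)\ge-2\varepsilon\|d\|$ for every feasible direction $d$ of $W$ at $w'$.*

*Proof.* If $\varphi\ge-1/L$, then $\eta<E$. The last component of every vector in $\partial\varphi+\mathcal N_X$ is therefore at most $-1$, which gives (A5).

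The point $p=(w',\eta')$ in Definition 1 has $\eta'>-E$, so the last component of its residual gives $\lambda\ge1-\varepsilon\ge1/2$. Multiplying the residual by $(d,0)$ yields $\lambda\Phi'(w';d)\ge-\varepsilon\|d\|$. ∎

## 4 Algorithms

We first find the worst-case order of the basic algorithm of [1]. We then devise a proximal method that attains the exponent $\alpha$.

### 4.1 Basic penalty algorithm

Algorithm 1 of [1] starts from a nonempty set $Y_0$, here finite, and parameters $\rho_0>0$ and $\sigma>1$. It computes a stationary point $x_k$ of $f+\rho_k\varphi_{Y_k}^+$ over $X$ and stops if $\varphi(x_k)\le0$. Otherwise, it adds a maximizer $y_{k+1}$ of $g(x_k,\cdot)$ to $Y_k$, and it multiplies the penalty parameter by $\sigma$ if $\varphi_{Y_k}(x_k)>0$. Each iteration costs one query.

**Proposition 4.** *On every problem in $\mathcal P$, this algorithm produces an $\varepsilon$-stationary iterate, recognizable without further queries, within $O(\varepsilon^{-m})+(\log_\sigma(\rho/\rho_0))^+$ iterations. For $\rho_0\ge1$ and small $\varepsilon$, some problem in $\mathcal P$ with $n=2$ admits a run from a singleton $Y_0$ that needs $\Omega(\varepsilon^{-m})$ iterations, although its iterates are local minimizers of the subproblems.*

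*Proof.* If the algorithm stops, its iterate is stationary [1, Theorem 9]. Call iteration $k$ *tight* if $\varphi(x_k)-\varphi_{Y_k}(x_k)\le r^2$.

Let $y$ maximize $g(x,\cdot)$, and let $y'$ lie in the smallest face of $Y$ containing $y$. On the line through these points, $y$ is an interior maximizer. Weak convexity then gives $g(x,y')\ge\varphi(x)-\frac L2\|y-y'\|^2$. Hence, within the relative interior of each face, the indices added at non-tight iterations are $r\sqrt{2/L}$-separated. There are $O(r^{-m})$ such iterations.

At a tight iteration, write $x=x_k$ and $U=Y_k$. Then

$$0\in\partial f(x)+\lambda\partial\varphi_U(x)+\mathcal N_X(x)$$

for some $\lambda\ge0$, where $\lambda=0$ if $\varphi_U(x)<0$ and $\lambda=\rho_k$ if $\varphi_U(x)>0$. We claim that $\lambda\le\rho$. Otherwise $\varphi(x)\ge0$ and

$$\varphi(z)\ge\varphi(x)-r^2-\frac{\|z-x\|}{8L}-\frac L2\|z-x\|^2\qquad\forall z\in X.\tag{4}$$

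Let $p$ minimize $\varphi+L\|\cdot-x\|^2$ over $X$, and set $D=\|p-x\|$. By (4), $LD^2/2\le r^2+D/(8L)$, which forces $D<1/(2L^2)$. Using (4) again gives $\varphi(p)\ge-1/L$. Now $2L(x-p)\in\partial\varphi(p)+\mathcal N_X(p)$ contradicts (A5).

Consequently, at most $1+(\log_\sigma(\rho/\rho_0))^+$ tight iterations have $\varphi_U(x)>0$. At any other tight iteration, every $z\in X$ satisfies

$$P(z)\ge f(z)+\lambda\varphi_U(z)\ge f(x)-\tfrac\mu2\|z-x\|^2\ge P(x)-\rho r^2-\tfrac\mu2\|z-x\|^2,$$

so Lemma 2 applies.

For the example, choose a smooth $b:\mathbb R\to[0,1]$ that equals one exactly on $[0,1]$ and vanishes outside $(-1,2)$. The function $t+b(t)$ has value $2$ and derivative $1$ at both ends of $[1,2]$, so it has a local minimizer $\tau\in(1,2)$.

For a small constant $\kappa>0$, let $M=\lfloor\kappa/(3\varepsilon)\rfloor$. Split $Y$ into $Q=M^m$ equal cubes, with centers $y_0,\dots,y_{Q-1}$ and peaks $\chi_i$. In (3), take $W=[0,Q/M]$ and

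$$G(w,y)=\frac{\kappa}{M^2}\Big(Mw+\sum_i\chi_i(y)\,b(Mw-i)\Big).$$

The first and second derivatives of $G$ are $O(\kappa)$, so the problem is in $\mathcal P$.

Let $Y_k=\{y_0,\dots,y_k\}$ with $k\le Q-3$. The point with $w=(k+\tau)/M$ and $\varphi_{Y_k}=0$ is a local minimizer of the penalized problem, and its only most violated index is $y_{k+1}$. This defines a run. Since $\Phi$ is affine on $W$ with slope $\kappa/M\ge3\varepsilon$, and $w>1/M>\varepsilon$, none of these iterates is $\varepsilon$-stationary by Lemma 3. ∎

### 4.2 Proximal method with multiscale penalties

The inner loop either decreases $P$ by $\delta$ or verifies the hypothesis of Lemma 2. Given a center $x$, define the convex functions

$$h_y(z):=3+\frac{f(z)+\rho g(z,y)+\frac\mu2\|z-x\|^2-P(x)}{\delta},\qquad h_U:=\max_{y\in U}h_y,$$

and the compact convex sets

$$S_U:=\Big\{z\in X:\ \|z-x\|\le r,\ \ f(z)+\tfrac\mu2\|z-x\|^2\le P(x)-3\delta,\ \ h_y(z)\le0\ \ \forall y\in U\Big\}.$$

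Set $N=r^{-2m/(m+2\beta)}$ and $I=\lceil\log_2(8/r)\rceil$. For $i=0,\dots,I$, let $\mathcal C_i$ be a partition of $Y$ into $\lceil2^{-i}N^{1/m}\rceil^m$ equal cubes, with boundary points assigned arbitrarily. Their side $s_i$ satisfies

$$s_i^\beta\le2^iN^{-\beta/m}=2^ir\sqrt N,\tag{5}$$

and there are $O(N+I)=O(N)$ cubes in total. With $\psi(t):=((t+2)^+)^2$, define

$$V_U(z):=\frac N{r^2}\|z-x\|^2+\sum_{i=0}^I\ \sum_{C\in\mathcal C_i:\,C\cap U\ne\emptyset}\psi\big(2^{-i}h_{U\cap C}(z)\big).$$

Each cube contributes one quadratic penalty term, however many indices it contains.

> **Algorithm A (multiscale penalty)**
>
> 1. Query the grid $Y^M$. Compute a global minimizer $x$ of $f+\rho\varphi_{Y^M}^+$ over $X$, and evaluate $P(x)$.
> 2. Set $U=\emptyset$.
> 3. If $S_U=\emptyset$, return $x$.
> 4. Compute $z=\arg\min_{S_U}V_U$. A separation query at $z$ gives an index $y$ and the value $P(z)$.
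> 5. If $P(z)\le P(x)-\delta$, set $x=z$ and go to step 2. Otherwise, add $y$ to $U$ and go to step 3.

**Theorem 5.** *On every problem in $\mathcal P$, Algorithm A makes $O(N)$ queries for each center $x$, and the point it returns is $\varepsilon$-stationary.*

*Proof.* A point $z$ that violates the hypothesis of Lemma 2 belongs to every $S_U$. This proves the second claim.

We have $0\le V_U\le O(N)$ on $S_U$, since each penalty term is at most $4$ there. It therefore suffices to show that each added index increases $\min_{S_U}V_U$ by at least $1/256$, unless it makes $S_U$ empty.

Let $y$ be added at $z$, and let $z'$ be the next minimizer. Since $P(z)>P(x)-\delta$ and $f(z)\le P(x)-3\delta$, we have $P(z)=f(z)+\rho g(z,y)$, and hence $h_y(z)>2$. Let $C_i\in\mathcal C_i$ contain $y$, and put

$$t_i=2^{-i}h_{U\cap C_i}(z),\qquad t_i'=2^{-i}h_{U\cap C_i}(z'),\qquad\tau_i=2^{-i}h_y(z').$$

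If $U\cap C_i=\emptyset$, set $t_i=-\infty$.

Replace each $\psi$ in $V_U$ with its tangent at the argument it has at $z$. Since $\psi'\ge0$, the resulting function is strongly convex with modulus $2N/r^2$. It has the same directional derivatives at $z$ as $V_U$, so $z$ also minimizes it over $S_U$. Evaluating it at $z'\in S_U$, and discarding the nonnegative linearization errors of the cubes that do not contain $y$, gives

$$V_{U\cup\{y\}}(z')-V_U(z)\ge\frac N{r^2}\|z'-z\|^2+\sum_{i=0}^Ie_i.\tag{6}$$

Here $e_i=\psi(\tau_i)$ if $U\cap C_i=\emptyset$, and otherwise

$$e_i=\psi(\max\{t_i',\tau_i\})-\psi(t_i)-\psi'(t_i)(t_i'-t_i).$$

In the latter case, $e_i\ge\psi(t)-\psi(t_i)-\psi'(t_i)(t-t_i)\ge0$ both for $t=t_i'$ and for $t=\max\{t_i',\tau_i\}$. Since $\psi''=2$ on $(-2,\infty)$, we obtain:

- (a) if $t_i\le a$ and $\tau_i\ge a+\frac12$ for some $a\ge-1$, then $e_i\ge\frac14$;
- (b) if $t_i\ge-1$ and $t_i'\le t_i-\frac18$, then $e_i\ge\frac1{64}$.

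Suppose that the left side of (6) is less than $1/256$. Since $t_0\le0$, (a) gives $h_y(z')<1/2$. It also gives $h_y(z')<-2^{i-1}$ at every level with $t_i<-1$. This cannot happen at level $I$, because $h_y$ is $(2/r^2)$-Lipschitz on $S_U$ and thus $h_y(z')>-4/r$.

Let $i$ be the first level with $t_i\ge-1$. Using level $i-1$ if $i\ge1$, and $h_y(z')<1/2$ if $i=0$, we get

$$h_y(z)-h_y(z')\ge2^{i-2}.$$

By (A4), $h_y-h_{U\cap C_i}$ is Lipschitz on $X$ with constant $2s_i^\beta/r^2$. By (6), $\|z'-z\|\le r/(16\sqrt N)$. In view of (5), this difference changes by at most $2^{i-3}$ between $z$ and $z'$. Therefore $t_i'\le t_i-1/8$, and (b) yields a contradiction. ∎

*Proof of Theorem 1, part 1.* By (2), the point computed in step 1 satisfies

$$P(x)-\min_XP\le\frac{\mu m}{8M^2}.$$

For $M=\lceil\sqrt m/r\rceil$, it is already $\varepsilon$-stationary by Lemma 2. This costs $O(\varepsilon^{-m})$ queries and settles the case $m+2\beta\le2$.

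Otherwise, take $M=\lceil(N/r^2)^{1/(m+2)}\rceil$. There are at most $1+m/(8M^2r^2)$ centers, so the number of queries is

$$O\Big(M^m+N+\frac N{M^2r^2}\Big)=O\big((N/r^2)^{m/(m+2)}\big)=O(\varepsilon^{-\alpha}).$$

The term $N$ is absorbed because $m+2\beta>2$ implies $N\le r^{-m}$. ∎

**Remark 1:** Only step 1 is nonconvex. If it is replaced by an arbitrary starting point with $P(x)-\min_XP\le\Delta$, the algorithm solves only convex problems and makes $O\big((1+\Delta/\varepsilon^2)\,\varepsilon^{-2m/(m+2\beta)}\big)$ queries.

## 5 Worst-case problems

We build a problem from $T$ independent blocks, each with a secret password in $\{1,\dots,k\}$. Every approximate stationary point discloses all the passwords, while finding them takes about $kT$ queries. The exponent $\alpha$ comes from the largest product $kT$ that our embedding fits into $Y$.

### 5.1 A finite minimax problem

Let $k\ge4$ and $T\ge1$. For $u\in\mathbb R^k$, define

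$$d_i(u):=\frac{2\big((2u_i^2-\|u\|^2)^+\big)^2}{\|u\|^2},\qquad d_i(0):=0.$$

Then $0\le d_i\le2\|u\|^2$, and at most one $d_i$ is positive at any point. Each $d_i$ equals $\|u\|^2$ times a fixed $C^{1,1}$ function of $u_i^2/\|u\|^2$, so its gradient is Lipschitz with an absolute constant. The same holds for any sum of distinct $d_i$, because $\nabla d_i$ vanishes wherever $d_i$ does.

A block has a password $b\in\{1,\dots,k\}$ and bits $s\in\{0,1\}^k$. For $u\ge0$ and $z\in[0,1]^k$, it consists of three kinds of pieces:

$$\begin{aligned}
&\text{covers:}&&\|u\|^2-\textstyle\sum_{l\ne i}d_l(u)&&(i\ne b),\\
&\text{key:}&&1-u_b-2\|u\|^2,\\
&\text{guards:}&&4|z_j-s_j|-2\|u\|^2&&(j=1,\dots,k).
\end{aligned}$$

Here $|z_j-s_j|$ stands for the affine function $z_j$ or $1-z_j$. Each cover rules out one password. The key provides descent toward the correct password, and the guards keep the key hidden until all the bits are known.

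The maximum of the covers is the continuously differentiable function $\Gamma(u)=\|u\|^2-d_b(u)$, which satisfies $|\Gamma(u)|\le\|u\|^2$. Let $B(u,z)$ be the maximum of all the pieces.

Take $T$ blocks with data $(b_t,s^t)$, separate variables $u^t$ and a common $z$, and set

$$F(u^1,\dots,u^T,z):=\max_{1\le t\le T}\{B_t(u^t,z)-9t\}$$

on the domain given by $u^t\ge0$, $\|u^t\|^2\le36T$ and $z\in[0,1]^k$.

**Lemma 6.** *At each point of the domain, the following hold.*

1. *If $F<-18T$, then $u^t_{b_t}\ge u^t_i+3/2$ for all $t$ and all $i\ne b_t$.*
2. *If $F\ge-18T$, there is a feasible direction along which $F'\le-1$, with $\sum_t\|\Delta u^t\|^2=O(\log2T)$ and $\|\Delta z\|_\infty\le20$.*

*Proof.* Within a block, write $u^\perp=u-u_be_b$ and $q=\|u^\perp\|^2$, where $e_b$ is the coordinate vector.

1. In every block $\Gamma\le F+9T<-9$. Hence $\|u\|>3$ and $d_b>\|u\|^2$, that is, $u_b^2-q>\|u\|^2/\sqrt2$. Dividing by $u_b+\sqrt q\le\sqrt2\|u\|$ gives $u_b-\sqrt q>3/2$.

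2. Only the active blocks, those with $B_t-9t=F$, are moved. Call an active block *special* if its key or one of its guards attains $B$. In such a block

$$-\|u\|^2\le B\le4-2\|u\|^2,$$

so $\|u\|\le2$ and $|B|\le4$. The values $B_t$ of distinct active blocks differ by nonzero multiples of $9$, so at most one block is special. Moreover, if $\Gamma=B$, comparison with the key gives $3\|u\|^2+\|u\|\ge1$, and thus $\|u\|\ge1/3$.

We choose $\Delta u$ in each active block according to three cases.

*Case $\Gamma<B$.* The block is special. Take $\Delta u=e_b$. The key has derivative at most $-1$, and $-2\|u\|^2$ does not increase.

*Case $\Gamma=B$ and $q<\|u\|^2/16$.* Here $d_b>\frac32\|u\|^2$, so $\Gamma<-\|u\|^2/2$. Since $F\ge-18T$, we have $\|u\|^2<36T$, and $\Delta u=u/\|u\|^2$ is feasible. By homogeneity, $\Gamma'=2\Gamma/\|u\|^2<-1$. The key and $-2\|u\|^2$ have derivative at most $-4$.

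*Case $\Gamma=B$ and $q\ge\|u\|^2/16$.* Take $\Delta u=-u^\perp/q$. This fixes $u_b$ and gives $q'=-2$. Since $d_b$ is nonincreasing in $q$, we get $\Gamma'\le-2$. If the block is special, add the vector $5(e_b-u_bu^\perp/q)$. It is feasible, has norm at most $20$, is orthogonal to $u$ and increases $u_b$, so it does not increase $\Gamma'$. Then $-2\|u\|^2$ has derivative $4$, and the key has derivative $-1$.

If there is a special block, use its bits to set $\Delta z=20(s-z)$. Otherwise set $\Delta z=0$. A guard that attains $B$ satisfies

$$4|z_j-s_j|\ge\max\{1-u_b,\|u\|^2\}\ge1/4,$$

so its derivative is at most $-5+4$. Thus $F'\le-1$.

Finally, the special block has $\|\Delta u\|\le32$. Every other active block has

$$\|\Delta u\|^2\le\frac{16}{\|u\|^2}\le\frac{16}{\max\{1/9,\,|F+9t|\}},$$

and these terms sum to $O(\log2T)$. ∎

### 5.2 Embedding in the index set

Let $\ell=C_1\varepsilon$, where $C_1\ge1$ is fixed below. Suppose that $H\ge1$ and positive integers $K,J$ satisfy

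$$\ell K^{m/2+\beta}\le1,\qquad\ell^2HK^2J^{m+2}\le1,\qquad\log(2J^m)\le H,\tag{7}$$

and take $k=\lfloor K^m/3\rfloor\ge4$ and $T=J^m$.

Split $Y$ into $K^m$ equal cubes. Label $3k$ of them by $c=(j,\nu)$, with $j\le k$ and $\nu\in\{0,1,2\}$, and let $\chi_c$ be their plateaus. Split the central cube of side $1/(2K)$ in each of them into $T$ equal *cells*, with peaks $\chi_{c,t}$. Set

$$a_{(j,0)}(z)=4z_j,\qquad a_{(j,1)}(z)=4(1-z_j),\qquad a_{(j,2)}(z)=0.$$

The pieces of block $t$ are placed in the $t$-th cells. Guard $j$ goes in cube $(j,s^t_j)$, cover $i$ in cube $(i,2)$, and the key in cube $(b_t,2)$.

For an occupied cell, define $p_{c,t}(u^t)$ by requiring that $a_c+p_{c,t}$ equal its piece plus $100T-9t$. For an empty cell, set $p_{c,t}=0$. In occupied cells, $13T\le p_{c,t}\le136T$ and $\|\nabla p_{c,t}\|=O(\sqrt T)$ on the domain. The gradients are globally Lipschitz with an absolute constant.

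Let $W$ be the domain in the variables $w=(\ell\sqrt H\,u,\ \ell Hz/\sqrt k)$, and consider problem (3) with

$$G(w,y):=\kappa\ell^2H\Big(\sum_c\chi_c(y)a_c(z)+\sum_{c,t}\chi_{c,t}(y)p_{c,t}(u^t)\Big).$$

We take $E=1+140\kappa\ell^2HT$, so that $X$ and $f$ do not depend on the passwords or the bits.

Outside the occupied cells, the expression in parentheses is at most $4$. The maximizers of $G(w,\cdot)$ are therefore the centers of the cells whose pieces attain $F$, and

$$\Phi=\kappa\ell^2H(100T+F).$$

**Lemma 7.** *The constants $\kappa$ and $C_1$ can be chosen, depending only on $m$, so that this problem belongs to $\mathcal P$ and, at every $\varepsilon$-stationary point, $u^t_{b_t}$ is the unique largest coordinate of $u^t$ for each $t$.*

*Proof.* At most one term of each sum is nonzero at a given $y$. By (7), the second derivatives of $G$ in $y$ are $O(\kappa\ell^2HTK^2J^2)=O(\kappa)$. Also, $\nabla_wG$ is $O(\kappa)$-Lipschitz in $w$.

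The first sum contributes to $\nabla_wG$ a vector of norm at most $4\kappa\ell\sqrt k\le4\kappa K^{-\beta}$. Between $y$ and $y'$, this vector changes by

$$O\big(\kappa K^{-\beta}\min\{1,K\|y-y'\|_\infty\}\big)=O\big(\kappa\|y-y'\|_\infty^\beta\big).$$

The second sum contributes a vector of norm $O(\kappa\ell\sqrt{HT})=O(\kappa/(KJ))$, which changes by $O(\kappa\|y-y'\|_\infty)$. Hence (A3) and (A4) hold for small $\kappa$, and Lemma 3 gives (A5).

Where $F\ge-18T$, Lemma 6 provides a feasible direction $d$ with $\|d\|=O(\ell H)$ and $\Phi'(w;d)\le-\kappa\ell^2H$. For large $C_1$, this derivative is less than $-2\varepsilon\|d\|$. The point $w'$ of Lemma 3 therefore has $F<-18T$. Passing from $w'$ to $w$ moves each $u^t$ by at most $1$, which changes the gaps in Lemma 6 by at most $\sqrt2<3/2$. ∎

### 5.3 The number of queries

Choose all passwords and bits independently and uniformly at random.

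**Lemma 8.** *A method that makes $Q\le kT/50$ queries guesses all the passwords with probability less than $1/2$.*

*Proof.* Fix the random choices of the method. We simulate its queries through two kinds of probes. A *bit probe* reveals one bit $s^t_j$, while a *password probe* $(t,i)$ tells whether $b_t=i$. An index query involves at most one cell, so it requires at most one probe.

For a separation query, list all the candidate pieces of all the blocks. Each block has $k$ possible covers, $k$ possible keys and $2k$ possible guards, and their formulas are known. Sort them by decreasing value at the query point, including the shifts $-9t$, and break ties by the fixed order of the cell centers. Scan the list, using one probe to decide whether each candidate is present. The first present candidate determines the answer and ends the scan.

Since $u\ge0$ and $\max\{4z_j,4(1-z_j)\}\ge2$, for every $j$ one of the two candidates for guard $j$ strictly precedes all the keys of its block. Hence a key is scanned only after all $k$ bits of its block have been probed. Call a block *open* if all its bits are eventually probed.

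During a scan, probing a new bit ends the scan with conditional probability $1/2$. Each query thus reveals at most two new bits in expectation, and the expected number of open blocks is at most $2Q/k$.

Treat the final guesses as $T$ further password probes. Call block $t$ *lucky* if $b_t$ is among the first $\lfloor k/4\rfloor$ distinct values probed in that block. Given all the other random variables, the sequence of these values up to the first success does not depend on $b_t$. Each block is therefore lucky with probability at most $1/4$.

Consider a correctly guessed block that is neither open nor lucky. At least $\lfloor k/4\rfloor\ge k/8$ wrong passwords were probed in it during the queries. Each such probe came from an index query or found a present cover, so it ended its query. There are at most $8Q/k$ such blocks.

The expected number of correct guesses is thus at most $T/4+10Q/k\le0.45\,T$. Markov's inequality concludes the proof. ∎

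*Proof of Theorem 1, part 2.* By Lemmas 7 and 8, a method with at most $kT/50$ queries succeeds with probability less than $1/2$ on some problem of the family. It remains to choose the parameters in (7) for small $\varepsilon$.

If $m+2\beta\le2$, take $H=J=1$ and $K=\lfloor1/\ell\rfloor$. Then $kT$ has order $\varepsilon^{-m}$.

If $m+2\beta>2$, take

$$H=3\log(1/\varepsilon),\qquad K=\lfloor\ell^{-2/(m+2\beta)}\rfloor,\qquad J=\lfloor(\ell^2HK^2)^{-1/(m+2)}\rfloor.$$

Both $K$ and $J$ tend to infinity as $\varepsilon\to0$, and $J^m\le\varepsilon^{-2}$, so (7) holds. The product $kT$ has order

$$\Big(\frac{K^m}{\ell^2H}\Big)^{m/(m+2)}\asymp\frac{\varepsilon^{-\alpha}}{(\log1/\varepsilon)^{m/(m+2)}}.$$

In both cases $n=kT+k+1=O(\varepsilon^{-\alpha})$. ∎

## 6 Conclusions

Under (A1)–(A5), the number of constraints needed for $\varepsilon$-stationarity, uniformly in the number of variables, has the exponent (1). When $m+2\beta\le2$, neither adaptivity nor randomization improves the order of a uniform grid, and the basic penalty algorithm of [1] is optimal up to a constant. When $m+2\beta>2$, that algorithm can be improved by a power of $1/\varepsilon$. The optimal exponent stays below four for every $m$, although the constants depend on $m$.

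A logarithmic gap remains when $m+2\beta>2$. It comes from the harmonic sum in Lemma 6, and we do not know whether it can be removed. The lower bound also uses a number of variables that grows as $\varepsilon$ decreases, so it does not determine the optimal order for fixed $n$.
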